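\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}[1]{\mathbb{I}\{#1\}}
\newcommand{\iprod}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\eps}{\varepsilon}
\newcommand{\coreeps}{\varepsilon_{\textup{core}}}
\newcommand{\piout}{\pi_{\textup{out}}}
\newcommand{\MW}{\textup{MW}}
\newcommand{\Critic}{\textsc{Critic}}
\DeclareMathOperator{\sign}{sign}
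\DeclareMathOperator{\rank}{rank}

\title{Global Planning in Large MDPs from a Core Set,\\ without Value Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study global planning in a large discounted Markov decision process, given a simulator, a policy class $\Pi$, and a core set of $m$ state distributions that can be sampled but not evaluated. We show that no value function approximation is needed. A stochastic primal-dual method returns a member of $\Pi$ that competes with every policy in $\Pi$ whose state occupancy is a bounded linear combination of the core distributions. Nothing else is assumed about the rewards, the dynamics or the other policies. The method uses $\widetilde O(\log N/\eps^4)$ queries, up to a polynomial in $m$, $\log|\Pi|$, the coefficient bound, the horizon and the number of actions. Here $N$ counts the state-action pairs that $\Pi$ can tell apart. We prove that the rate $\log N/\eps^4$ is optimal up to logarithmic factors, and that the exponent $4$ is necessary already for softmax policies with linear features. Polynomial running time is impossible unless $\mathrm{NP}=\mathrm{RP}$.
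\end{abstract}

\section{Introduction}
A planner for a large Markov decision process (MDP) is \emph{global} if it does all of its work offline and returns a compact policy that runs without a simulator. \citet{NO23} gave an efficient global planner based on the linear programming formulation of MDPs \citep{Manne60,FV03}. It relies on two kinds of assumptions. The first is a \emph{core set}, a few state-action pairs that can stand in for all the others. The second is a linear function class that represents the action values of all policies and is closed under all their Bellman operators. They asked whether the second kind can be substantially relaxed, and suggested that it may be necessary if the output is to be a single compactly parametrized policy. They also asked when core sets exist and how to find them.

In this work we show that, once the core set condition is expressed in terms of transitions, query-efficient planning needs no assumption of the second kind. In a linear MDP, a core set guarantees that the state occupancy of every policy is a mixture of a few distributions that the planner can sample. We keep only this property, and require it only of the \emph{one} policy that we wish to compete with. The policy class is arbitrary. The transition matrix may have full rank, and the value functions need have no structure. Our results are the following.
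\begin{itemize}
\item A polynomial number of queries suffices to compete with that policy (Theorem~\ref{thm:main}). For softmax policies, the bound does not depend on the number of states (Corollary~\ref{cor:softmax}).
\item The bound scales as $\eps^{-4}$. It also involves the logarithm of the number of state-action pairs that the policy class distinguishes, in addition to the usual $\log|\Pi|$. The product of these two factors is necessary (Theorem~\ref{thm:lower}).
\item The problem is NP-hard (Proposition~\ref{prop:np}). Some further assumption is therefore needed for computational efficiency, though none is needed for query efficiency.
\end{itemize}

Our method follows the primal-dual template, with a new way of producing the dual variable. A critic normally fixes a policy and generalizes across states, which takes a value function class. Ours fixes a state and generalizes across \emph{policies}. Its predictions may be far from the true values. They only need to have the right correlations with the action probabilities, and these are known functions of the policy.

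Earlier planners based on core sets use linear value functions \citep{ZLKB19,SS20,WYF21,NO23}. Another line of work parametrizes occupancy measures linearly \citep{ABM14,CLW18,BAGV19,BN20,CTBG20}. Those methods evaluate the basis distributions pointwise to define their policies, and they need either value features or knowledge of transition probabilities. For evaluating one fixed policy, \citet{LK26} show that a class containing its density ratio suffices. Our planner has neither densities nor density ratios.

The closest works are on policy search with resets. The method of \citet{BKNS03} competes with a policy when it can sample that policy's own state distributions. This corresponds to $m=1$, and trying all combinations of $m$ distributions takes exponentially many runs. If the reset distribution only covers the comparator, this method and that of \citet{KL02} need a class closed under policy improvement. Without such closedness, exponential lower bounds are known for a simulator alone and for resets alone \citep{KLS25}; see also \citet{SDMMS21} and \citet{Li26}. With both forms of access, which is our model, \citet{KLS25} obtain a polynomial bound for Block MDPs whose transition distributions are all dominated by the reset distribution. Their bound has no factor $\log N$, but it restricts every transition of the MDP. Ours restricts one occupancy measure.

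\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$ and let $\Delta_D$ be the set of distributions on a finite set $D$. For $p\in\Delta_D$ and $g:D\to\real$, we put $\E_p[g]=\iprod{p}{g}$ and $\norm{g}_p=\E_p[g^2]^{1/2}$. The notation $\widetilde O$ hides logarithmic factors.

\section{Preliminaries}
We consider an MDP $(\X,\A,r,P,\gamma)$ with $X$ states, $A$ actions, rewards in $[0,1]$ and initial distribution $\nu_0$. The effective horizon is $H=1/(1-\gamma)$. For $V\in\real^X$, let $(PV)(x,a)=\sum_{x'}P(x'|x,a)V(x')$ and $(EV)(x,a)=V(x)$. For $\nu\in\real^X$ and a policy $\pi:\X\to\Delta_\A$, let $(\nu\circ\pi)(x,a)=\nu(x)\pi(a|x)$.

A policy has a value function $V^\pi\in[0,H]^X$, a state occupancy $\nu^\pi(x)=(1-\gamma)\sum_{t\ge0}\gamma^t\PP_\pi[x_t=x]$ and a state-action occupancy $\mu^\pi=\nu^\pi\circ\pi$. These satisfy the Bellman and flow equations \citep{Put94}:
\begin{equation}\label{eq:basic}
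\sum_a\pi(a|x)\,(r+\gamma PV^\pi-EV^\pi)(x,a)=0\quad\text{for all }x,
\qquad
\nu^\pi=(1-\gamma)\nu_0+\gamma P^\top\mu^\pi .
\end{equation}
The normalized return is $J(\pi)=\iprod{\mu^\pi}{r}=(1-\gamma)\iprod{\nu_0}{V^\pi}\in[0,1]$.

The planner knows a finite policy class $\Pi$. It has sampling access to $\nu_0$ and to \emph{core distributions} $\rho_1,\dots,\rho_m\in\Delta_\X$. A \emph{query} does one of two things. It draws a state from one of these distributions, or it takes a previously received state $x$ and an action $a$ and returns $r(x,a)$ and a fresh $x'\sim P(\cdot|x,a)$. A core state-action pair $z$ provides the core distribution $P(\cdot|z)$. The occupancy of any policy that the planner can run may also serve as a core distribution.

\section{A core set condition for large MDPs without value features}\label{sec:core}
For $\lambda\in\real^m$, let $\nu_\lambda=\sum_i\lambda_i\rho_i$. Fix $C\ge1$ and let $\Lambda=\{\lambda\in\real^m: m\norm{\lambda}_2^2\le C\}$. The coefficients may be negative, and $C=m$ admits all convex combinations.

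\begin{definition}[Core error]
The core error of a policy $\pi$ is $\coreeps(\pi)=\min_{\lambda\in\Lambda}\norm{\nu^\pi-\nu_\lambda}_1$.
\end{definition}

We describe three situations in which this error is small. First, suppose that $P=\Phi W$ and that each row of $\Phi$ is a convex combination of the rows at the core pairs, as in \citet{NO23}. Then each row of $P$ is a convex combination of the core rows of $P$. Take these rows and $\nu_0$ as the core distributions, with $C=m$. By the flow equation, every policy has zero core error.

Second, core pairs can be found by random sampling whenever the transitions made by the comparator have bounded effective rank. With $z$ ranging over state-action pairs, define
\[
I(\pi)=\Bigl(\sum_{x'}\sqrt{\textstyle\sum_z\mu^\pi(z)P(x'|z)^2}\Bigr)^2 .
\]

\begin{proposition}\label{prop:random}
Draw pairs $z_1,\dots,z_n$ independently from a distribution $\varrho$. Take as core distributions $P(\cdot|z_1),\dots,P(\cdot|z_n)$ and $n$ copies of $\nu_0$, and let $C=2\kappa^2$. Every policy with $\mu^\pi\le\kappa\varrho$ satisfies $\E[\coreeps(\pi)]\le\sqrt{\kappa I(\pi)/n}$. Moreover, $I(\pi)\le\rank(P)$, and $I(\pi)\le c$ if some distribution $q$ has $P(\cdot|z)\le cq$ for all $z$ in the support of $\mu^\pi$.
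\end{proposition}

The proof, in Appendix~\ref{app:core}, is a second-moment form of the soft covering argument of \citet{Wyner75}. The planner does not need to know the ratio $\mu^\pi/\varrho$.

Third, the condition can hold without any bound on the rank. Suppose that a state is an unknown encoding of a pair $(s,\xi)$, where $s\in[m]$ is controlled and $\xi$ is an independent stationary Markov chain of distractors \citep{EMKAL22}. Let $\rho_s$ be the law of the state with first component $s$ and stationary $\xi$. A policy that ignores $\xi$ has zero core error with $C=m$. This holds even if $\xi$ evolves deterministically on a huge space, the rewards depend on $\xi$, and all the other members of $\Pi$ react to $\xi$.

Our bounds involve one more quantity. Think of $\Pi$ as a matrix with entries $\pi(a|x)$, with a row for each policy and a column for each state-action pair. The next definition counts its columns.

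\begin{definition}[Column covering number]
$N_\Pi(\zeta)$ is the smallest size of a set $\mathcal C$ of functions $\Pi\to[0,1]$ such that for each $(x,a)$, some $c\in\mathcal C$ satisfies $\max_{\pi\in\Pi}|\pi(a|x)-c(\pi)|\le\zeta$.
\end{definition}

We always have $N_\Pi(\zeta)\le XA$. If the policies read only $b$ bits of the state, then $N_\Pi(\zeta)\le 2^bA$.

\section{Algorithm and main results}\label{sec:main}
We work with the Lagrangian of the classical linear program, evaluated at the measure $\nu_\lambda\circ\pi$:
\[
\LL(\lambda,\pi;V)=(1-\gamma)\iprod{\nu_0}{V}+\iprod{\nu_\lambda\circ\pi}{r+\gamma PV-EV}.
\]
Let $\Lambda_\zeta\subseteq\Lambda$ be a Euclidean $(\zeta/\sqrt m)$-net of $\Lambda$ with at most $(1+2\sqrt C/\zeta)^m$ points. It is also a $\zeta$-net in $\ell_1$. The primal player keeps a distribution $p$ over the \emph{candidates} $u=(\lambda,\pi)\in\U=\Lambda_\zeta\times\Pi$, and we write $\pi_u$ for the policy of $u$.

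One sample is used to score all candidates. Draw
\begin{equation}\label{eq:sample}
x^0\sim\nu_0,\quad i\sim\textup{Unif}[m],\quad x\sim\rho_i,\quad a\sim\textup{Unif}(\A),\quad x'\sim P(\cdot|x,a),
\end{equation}
and define the weight $\omega_{i,x,a}(u)=mA\,\lambda_i\,\pi(a|x)$. For every candidate $u$ and every function $f$,
\begin{equation}\label{eq:weights}
\E\bigl[\omega_{i,x,a}(u)f(x,a)\bigr]=\iprod{\nu_\lambda\circ\pi}{f},
\qquad
\E\bigl[\omega_{i,x,a}(u)^2\bigr]\le mA\norm{\lambda}_2^2\le CA .
\end{equation}

The dual player would like to answer each candidate with its own value function $V^{\pi_u}$. This would take a separate rollout for every policy. It instead builds a surrogate for the function $u\mapsto V^{\pi_u}(y)$ at each sampled state $y$, from rollouts of $K$ policies drawn from $p$. The surrogate only has to match the correlations of this function with the \emph{tests}
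\[
\G=\{u\mapsto1\}\cup\{(\lambda,\pi)\mapsto\lambda_i\,c(\pi):\ i\in[m],\ c\in\mathcal C\},
\]
where $\mathcal C$ is a cover of size $N_\Pi(\zeta)$. Every weight $\omega_{i,x,a}$ is close to a multiple of a test. The surrogate at $y$ thus works for all the ways of arriving at $y$, and is computed without knowing which one occurred. This is what makes it a function of the state, and hence a valid dual variable.

Both players use the multiplicative update $\MW(p,g)(j)\propto p(j)\bigl(1+g(j)+g(j)^2/2\bigr)$. The details are in Algorithm~\ref{alg:main}.

\begin{algorithm}[t]
\caption{Global planning without value features.}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} candidates $\U$, tests $\G$, loop lengths $T,K$, learning rates $\eta,\beta$.
\STATE Let $p_1$ be uniform on $\U$.
\FOR{$t=1$ \textbf{to} $T$}
\STATE Sample $(x^0,i,x,a,x')$ as in \eqref{eq:sample};
\STATE $\widehat V^0=\Critic(p_t,x^0)$,\quad $\widehat V=\Critic(p_t,x)$,\quad $\widehat V'=\Critic(p_t,x')$;
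\STATE $\widehat\LL_t(u)=(1-\gamma)\widehat V^0(u)+\omega_{i,x,a}(u)\bigl(r(x,a)+\gamma\widehat V'(u)-\widehat V(u)\bigr)$ for all $u\in\U$;
\STATE $p_{t+1}=\MW(p_t,\eta\widehat\LL_t)$.
\ENDFOR
\STATE \textbf{Return:} $\piout=\pi_u$ with $u\sim\frac1T\sum_{t=1}^Tp_t$.
\medskip
\STATE \textbf{Subroutine} $\Critic(p,y)$:
\STATE Let $q_1$ be uniform on $\G_p=\{\pm g/\norm{g}_p:\ g\in\G,\ \norm{g}_p>0\}$.
\FOR{$k=1$ \textbf{to} $K$}
\STATE $f_k(u)=\II{\sum_{g\in\G_p}q_k(g)g(u)<0}$ for all $u\in\U$;
\STATE Draw $u_k\sim p$ and run $\pi_{u_k}$ from $y$, stopping after each step with probability $1-\gamma$;
\STATE $\ell_k(g)=g(u_k)\bigl(f_k(u_k)-R_k\bigr)$ for all $g\in\G_p$, where $R_k$ is the last reward observed;
\STATE $q_{k+1}=\MW(q_k,\beta\ell_k)$.
\ENDFOR
\STATE \textbf{Return:} the function $\frac HK\sum_{k=1}^Kf_k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1]$, $\zeta=\eps/(15HA\sqrt C)$ and $N=N_\Pi(\zeta)$. Set
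\[
T=\left\lceil\frac{144H^2CA\log|\U|}{\eps^2}\right\rceil,\qquad
K=\left\lceil\frac{324H^2CA\log(2|\G|)}{\eps^2}\right\rceil,
\]
$\eta=\sqrt{\log|\U|/(4H^2CAT)}$ and $\beta=\sqrt{\log(2|\G|)/K}$. In every MDP, Algorithm~\ref{alg:main} returns $\piout\in\Pi$ with
\[
\E\bigl[J(\pi)-J(\piout)\bigr]\le\eps+H\coreeps(\pi)\qquad\text{for all }\pi\in\Pi .
\]
Its expected number of queries is\footnote{The rollout lengths are independent geometric variables. By Chebyshev's inequality, stopping at twice the expected number of queries adds at most $1/(3TK)\le\eps$ to the error.}
\[
3T(1+KH)=O\left(\frac{C^2A^2H^5}{\eps^4}\Bigl(\log|\Pi|+m\log\frac{2CAH}{\eps}\Bigr)\log(2mN)\right).
\]
\end{theorem}

Covering arguments give the following guarantee for softmax policies.

\begin{corollary}\label{cor:softmax}
Let $\varphi:\X\times\A\to\real^d$ satisfy $\norm{\varphi(x,a)}_2\le R$, and let $\pi_\theta(a|x)\propto e^{\iprod{\varphi(x,a)}{\theta}}$. With $\widetilde O\bigl(C^2A^3H^5d(m+d)/\eps^4\bigr)$ expected queries, one can find $\widehat\theta$ with $\|\widehat\theta\|_2\le D$ such that
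\[
\E\bigl[J(\pi_\theta)-J(\pi_{\widehat\theta})\bigr]\le2\eps+H\coreeps(\pi_\theta)\qquad\text{whenever }\norm{\theta}_2\le D .
\]
The number of queries depends only polylogarithmically on $R$ and $D$.
\end{corollary}

The features here serve only to describe the policy, and no value function has to be close to their span. Together with Proposition~\ref{prop:random} for $n=\lceil\kappa I(\pi_\theta)H^2/\eps^2\rceil$, the corollary also gives a planner that samples its own core set from any distribution covering the comparator.

The exponent $4$ comes from nesting two loops, and the factor $\log N$ comes from the tests. Our second main result shows that no planner avoids either.

\begin{theorem}\label{thm:lower}
Let $\ell\ge1$ and $k\ge2\ell$ be integers, and put
\[
L=2^{k-2\ell},\qquad \delta=\frac{2^{-\ell}}{2\ell+1},\qquad \eps=\frac{\delta}{70k^{3/2}} .
\]
There is a family of instances with
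\[
A=4,\qquad H=k+2,\qquad C=m=k^2+3k+3,\qquad |\Pi|=2^k,\qquad \log N_\Pi(0)=O(kL),
\]
each having a policy $\pi\in\Pi$ with $\coreeps(\pi)=0$, such that the following holds. Any planner that makes at most
\[
\frac{2^k}{8\delta^2}=\Omega\left(\frac{L}{k^8\eps^4}\right)
\]
queries has $\E[J(\pi)-J(\piout)]>\eps$ on some instance, even if $\piout$ may lie outside $\Pi$.
\end{theorem}

Since $k=O(\log(L/\eps))$, Theorem~\ref{thm:main} solves all instances with these parameters using $\widetilde O(L/\eps^4)$ queries. The minimax query complexity for these parameters is therefore $L/\eps^4$ up to logarithmic factors.

The two extreme choices are of separate interest. For $\ell=1$, each of $m$, $C$, $A$, $H$, $\log|\Pi|$ and $1/\eps$ is polynomial in $k$, yet $2^k$ queries are needed. So no bound is polynomial in those quantities alone. For $L=1$, every parameter other than $1/\eps$ is polylogarithmic, and about $\eps^{-4}$ queries are needed. In this case the policies are greedy with respect to $O(k^2)$ linear features, so the exponent in Corollary~\ref{cor:softmax} is optimal too (Appendix~\ref{app:softmax}).

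Algorithm~\ref{alg:main} enumerates $\U$ and $\G$, and is not computationally efficient. This too is inherent.

\begin{proposition}\label{prop:np}
Unless $\mathrm{NP}=\mathrm{RP}$, no planner running in time polynomial in $m$, $H$, $\log|\Pi|$ and $\log X$ returns an efficiently computable policy with expected suboptimality at most $1/50$. This holds even if $A=2$, $C=m$, all policies in $\Pi$ are efficiently computable and have zero core error, and one of them maximizes $J$ over all policies.
\end{proposition}

\section{Analysis}\label{sec:analysis}
This section proves Theorems~\ref{thm:main} and~\ref{thm:lower}. Two standard lemmas, Corollary~\ref{cor:softmax} and Proposition~\ref{prop:np} are proved in Appendix~\ref{app:analysis}.

\subsection{The upper bound}
The Lagrangian equals the return if either the value function or the occupancy is correct. Using a policy's own value function as the dual comparator is an idea of \citet{CTBG20}, developed further by \citet{NO23}.

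\begin{lemma}\label{lem:lagrangian}
For all $\lambda$ and $\pi$, we have $\LL(\lambda,\pi;V^\pi)=J(\pi)$. For all $V\in[0,H]^X$, we also have $\LL(\lambda,\pi;V)\ge J(\pi)-H\norm{\nu_\lambda-\nu^\pi}_1$.
\end{lemma}
\begin{proof}
The first claim follows from the Bellman equation in \eqref{eq:basic}. The flow equation gives
\[
(1-\gamma)\iprod{\nu_0}{V}+\iprod{\mu^\pi}{r+\gamma PV-EV}=J(\pi)
\]
for every $V$. Hence $\LL(\lambda,\pi;V)-J(\pi)=\iprod{(\nu_\lambda-\nu^\pi)\circ\pi}{r+\gamma PV-EV}$. The second argument takes values in $[-H,H]$, because $1+\gamma H=H$.
\end{proof}

We also need a second-order regret bound in the style of \citet{CMS07}. The quadratic term in our update, taken from \citet{Catoni12}, removes the need for bounded gains.

\begin{lemma}\label{lem:mw}
Let $p_1$ be uniform on at most $M$ points, and let $p_{t+1}=\MW(p_t,\tau g_t)$ with $\tau>0$. Suppose that for all $t$ and $j$, the second moment of $g_t(j)$ given the rounds before $t$ is at most $\sigma^2$. Then for every $j$,
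\[
\frac1n\sum_{t=1}^n\E\bigl[g_t(j)-\iprod{p_t}{g_t}\bigr]\le\frac{\log M}{\tau n}+\tau\sigma^2 .
\]
\end{lemma}

Let $V_{p,u}(y)$ be the expected output of $\Critic(p,y)$ at the candidate $u$. For fixed $p$ and $u$, this defines a deterministic function $V_{p,u}\in[0,H]^X$. Its error at $y$ is
\[
D_{p,y}(u)=V_{p,u}(y)-V^{\pi_u}(y)\in[-H,H].
\]
This error need not be small, but it is nearly orthogonal to every test. Such a guarantee is known as multiaccuracy \citep{TTV09,HKRR18}, and we obtain it by defensive forecasting \citep{VTS05}.

\begin{lemma}\label{lem:critic}
Let $\alpha=2H\sqrt{\log(2|\G|)/K}$. For all $p\in\Delta_\U$, $y\in\X$ and $g\in\G$, we have $\bigl|\E_p[gD_{p,y}]\bigr|\le\alpha\norm{g}_p$.
\end{lemma}
\begin{proof}
Let $\bar g_k=\sum_gq_k(g)g$, so that $\iprod{q_k}{\ell_k}=\bar g_k(u_k)(f_k(u_k)-R_k)$. If $\bar g_k(u_k)<0$, then $f_k(u_k)=1\ge R_k$. Otherwise $f_k(u_k)=0\le R_k$. In both cases $\iprod{q_k}{\ell_k}\le0$.

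The candidate $u_k$ has law $p$ given the earlier rounds. So for $g\in\G_p$, the conditional second moment of $\ell_k(g)$ is at most $\norm{g}_p^2=1$. Lemma~\ref{lem:mw} gives $\frac1K\sum_k\E[\ell_k(g)]\le\alpha/H$.

The function $f_k$ is determined before $u_k$ is drawn, and $R_k$ has conditional mean $V^{\pi_{u_k}}(y)/H$. Therefore $\frac1K\sum_k\E[\ell_k(g)]=\E_p[gD_{p,y}]/H$. The claim follows because $\G_p$ contains both signs of each normalized test. It is trivial when $\norm{g}_p=0$.
\end{proof}

On average over the candidates, the surrogate can now replace the true value function.

\begin{lemma}\label{lem:dual}
If $\alpha\le H$, then for every $p\in\Delta_\U$,
\[
\E_{u\sim p}\bigl[\LL(u;V_{p,u})\bigr]\le\E_{u\sim p}\bigl[J(\pi_u)\bigr]+3\alpha\sqrt{CA}+4HA\zeta\sqrt C .
\]
\end{lemma}
\begin{proof}
We have $J(\pi_u)=\LL(u;V^{\pi_u})$, and $\LL$ is affine in $V$. The law of the sample \eqref{eq:sample} does not depend on $u$, so we may average over $u$ first. By \eqref{eq:weights},
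\begin{equation}\label{eq:swap}
\E_{u\sim p}\bigl[\LL(u;V_{p,u})-J(\pi_u)\bigr]
=\E\Bigl[(1-\gamma)\E_p[D_{p,x^0}]+\gamma\,\E_p[\omega D_{p,x'}]-\E_p[\omega D_{p,x}]\Bigr],
\end{equation}
where $\omega=\omega_{i,x,a}$ and the outer expectation is over the sample. The first term is at most $\alpha$, by Lemma~\ref{lem:critic} for the constant test.

Now fix $(i,x,a)$. By the definition of $\mathcal C$, we can write $\omega=mAg+e$ with $g\in\G$ and $|e(\lambda,\pi)|\le mA\zeta|\lambda_i|$. For \emph{every} state $y$, Lemma~\ref{lem:critic} gives
\[
\bigl|\E_p[\omega D_{p,y}]\bigr|\le\alpha\norm{\omega-e}_p+H\norm{e}_p\le\alpha\norm{\omega}_p+2H\norm{e}_p .
\]
We apply this with $y=x$ and $y=x'$. Jensen's inequality and \eqref{eq:weights} give $\E\norm{\omega}_p\le\sqrt{CA}$. Similarly $\E\norm{e}_p\le A\zeta\sqrt C$, since $\E[m^2\lambda_i^2]=m\norm{\lambda}_2^2\le C$. So \eqref{eq:swap} is at most $\alpha+2\alpha\sqrt{CA}+4HA\zeta\sqrt C$.
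\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Fix $\pi\in\Pi$. Choose $\lambda\in\Lambda_\zeta$ with $\norm{\nu_\lambda-\nu^\pi}_1\le\coreeps(\pi)+\zeta$, and let $u^*=(\lambda,\pi)$.

Each call to $\Critic$ uses fresh randomness. Given the rounds before $t$, the score $\widehat\LL_t(u)$ thus has mean $\LL(u;V_{p_t,u})$, by \eqref{eq:weights}. Since $|\widehat\LL_t(u)|\le1+H|\omega_{i,x,a}(u)|$, its second moment is at most $4H^2CA$. Lemma~\ref{lem:mw} yields
\[
\frac1T\sum_{t=1}^T\E\Bigl[\LL(u^*;V_{p_t,u^*})-\E_{u\sim p_t}\bigl[\LL(u;V_{p_t,u})\bigr]\Bigr]\le4H\sqrt{\frac{CA\log|\U|}{T}} .
\]
By Lemma~\ref{lem:lagrangian}, the first term in the bracket is at least $J(\pi)-H\coreeps(\pi)-H\zeta$, however inaccurate the critic is at $u^*$. Our choice of $K$ ensures $\alpha\le H$, so Lemma~\ref{lem:dual} bounds the second term. As $\E[J(\piout)]=\frac1T\sum_t\E\,\E_{u\sim p_t}[J(\pi_u)]$, we obtain
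\[
\E[J(\pi)-J(\piout)]\le H\coreeps(\pi)+4H\sqrt{\frac{CA\log|\U|}{T}}+6H\sqrt{\frac{CA\log(2|\G|)}{K}}+5HA\zeta\sqrt C .
\]
Each of the last three terms is at most $\eps/3$. A round uses three queries for \eqref{eq:sample} and $3K$ rollouts of expected length $H$. The query bound follows from $|\G|\le mN+1$ and $|\U|\le|\Pi|(1+2\sqrt C/\zeta)^m$.\qed

\subsection{The lower bound}
We embed a bandit problem with $2^k$ arms in an MDP. The agent picks an arm $v\in\{0,1\}^k$ one bit at a time. It wins if a hidden random \emph{table} $\tau:\{0,1\}^k\to\{0,1\}$ has $\tau(v)=1$. One secret arm $y$ is slightly more likely to win.

The difficulty is that the tables seen by the comparator must be spanned by a few distributions that reveal nothing about $y$. We achieve this by letting the comparator improve every arm \emph{other} than $y$, so that the law of the table no longer depends on $y$. A penalty prevents any agent from profitably improving its own arm.

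Let $\mathcal E$ be the set of nonempty binary strings of length at most $k$, which we call nodes. A vector $W\in\real^{\mathcal E}$ defines the table
\[
\tau_W(v)=\II{\textstyle\sum_{j=1}^kW_{v_{1:j}}>0}.
\]
Under the law $Q$, the coordinates of $W$ are independent with the Laplace density $\exp(-|w|)/2$. For $e\in\mathcal E$, let $Q_e$ have density $1+\delta\sign(W_e)$ with respect to $Q$. Put $e_0(y)=y$, and $e_j(y)=(y_1,\dots,y_{j-1},1-y_j)$ for $j\in[k]$. Every arm has exactly one prefix among $e_0(y),\dots,e_k(y)$.

\begin{lemma}\label{lem:cut}
The law $\mathcal T$ of $\tau_W$ under $\frac1{k+1}\sum_{j=0}^kQ_{e_j(y)}$ does not depend on $y$, and is invariant under the translations $v\mapsto v\oplus v'$. Under $Q_y$, the probability that $\tau_W(v)=1$ is $\frac12+\Delta\II{v=y}$, where $\Delta\ge\delta/(4\sqrt k)$ does not depend on $y$.
\end{lemma}
\begin{proof}
Let $S\subseteq\mathcal E$ have indicator vector $\mathbf 1_S$, and let $F$ be a function on tables. A change of variables gives
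\[
\E_Q\bigl[F(\tau_{W+t\mathbf 1_S})\bigr]=\E_Q\Bigl[F(\tau_W)\exp\Bigl(\sum_{e\in S}\bigl(|W_e|-|W_e-t|\bigr)\Bigr)\Bigr].
\]
By dominated convergence,
\begin{equation}\label{eq:derivative}
\frac{d}{dt}\E_Q\bigl[F(\tau_{W+t\mathbf 1_S})\bigr]\Big|_{t=0}=\E_Q\Bigl[F(\tau_W)\sum_{e\in S}\sign(W_e)\Bigr].
\end{equation}
For $S=\{e_0(y),\dots,e_k(y)\}$, adding $t\mathbf 1_S$ raises the sum along every arm by exactly $t$. The left side of \eqref{eq:derivative} therefore does not depend on $y$. The mean of $F$ under $\mathcal T$ is $\E_Q[F(\tau_W)]$ plus $\delta/(k+1)$ times the right side, so it does not depend on $y$ either. Translation by $v'$ maps the mixture for $y$ to the mixture for $y\oplus v'$, which gives the invariance.

For $v\ne y$, the entry $\tau_W(v)$ does not involve $W_y$, so it is a fair bit under $Q_y$. For $v=y$, apply \eqref{eq:derivative} with $S=\{y\}$ and $F(\tau)=\tau(y)$. This shows that $\Delta/\delta$ is the density at zero of a sum of $k$ Laplace variables. By Fourier inversion, that density is
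\[
\frac1{2\pi}\int(1+t^2)^{-k}\,dt\ge\frac1{2\pi}\int \exp(-kt^2)\,dt\ge\frac1{4\sqrt k}.\qedhere
\]
\end{proof}

The comparator must be able to bias the sign at a node of its choice with one binary action, while reading few bits of the state. We use an unbiased variant of a random access code \citep{ANTV02}.

\begin{lemma}\label{lem:code}
There are jointly distributed vectors $\sigma,Z\in\{\pm1\}^{\mathcal E}$ such that $\sigma$ is uniform, $Z$ and $-Z$ have the same law, $\E[Z|\sigma]=\delta\sigma$, and $Z$ takes $2^{O(kL)}$ values.
\end{lemma}
\begin{proof}
Since $|\mathcal E|\le2L\cdot4^\ell$, we can place the nodes in $2L$ blocks, each indexed by addresses $p\in\{0,1\}^{2\ell}$. We treat the blocks independently. On one block, write $\sigma(p)=\sum_{q\in\{0,1\}^{2\ell}}\widehat\sigma(q)(-1)^{\iprod{q}{p}}$. Parseval's identity and Cauchy--Schwarz give $\sum_q|\widehat\sigma(q)|\le2^\ell$. Also,
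\[
(-1)^{\iprod{q}{p}}=\sum_{i=0}^{2\ell}(-1)^i\sign\bigl(\iprod{q}{p}-i+\tfrac12\bigr).
\]
Hence $\delta\sigma$ is a convex combination of the functions $p\mapsto\pm\sign(\iprod{q}{p}-i+\frac12)$, of which there are at most $2\cdot4^\ell(2\ell+1)$. Draw the block of $Z$ according to such a combination, using opposite combinations for $\sigma$ and $-\sigma$.
\end{proof}

We hide the table by giving the states random names, as is usual in lower bounds for policy search \citep{SDMMS21,KLS25}. Consider an instance with state space $\mathcal S$ in which the rewards and the policies in $\Pi$ depend only on a \emph{visible part} $o(s)$ of the state. Given a bijection $\iota:\mathcal S\times[M]\to[|\mathcal S|M]$, the \emph{masked} instance draws each state $s$ as before, draws a fresh uniform $n\in[M]$, and presents the state $(o(s),\iota(s,n))$.

\begin{lemma}\label{lem:mask}
Masking preserves $N_\Pi(0)$, and the returns and core errors of the policies in $\Pi$. If $\iota$ is uniformly random, any interaction that produces at most $q\le M$ states agrees, with probability at least $1-q^2/M$ under a suitable coupling, with a \emph{blind} interaction. In the blind interaction, the second coordinates are distinct random labels independent of the underlying states.
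\end{lemma}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
\emph{The instances.} We define an MDP for each $y\in\{0,1\}^k$. The actions are pairs $(b,c)\in\{0,1\}\times\{\pm1\}$, and $\gamma=1-1/(k+2)$. The initial state is $(j,z)$, where $j$ is uniform on $\{0,\dots,k\}$ and $z$ is an independent copy of $Z$. After action $(b,c)$ in this state, a fair coin decides how a table is drawn.
\begin{itemize}
\item On heads, the table is $v\mapsto\II{v_j=b}$ if $j\ge1$, and the all-ones table if $j=0$.
\item On tails with $j=0$, the table is $\tau_W$ with $W\sim Q_y$.
\item On tails with $j\ge1$, draw $W\sim Q$, and draw $\sigma$ from its conditional law given $Z=cz$. For each node $e$ of length $j$ with last bit $1-b$, replace $W_e$ by $\sigma_e|W_e|$. The table is $\tau_W$.
\end{itemize}
The process then passes through layers $h=1,\dots,k$. A state in layer $h$ is a Boolean function of $(v_h,\dots,v_k)$, starting with the drawn table in layer $1$. Action $(b,c)$ substitutes $v_h=b$. After layer $k$, the process enters an absorbing state whose reward is the resulting bit. All other rewards are zero. The return is thus $\gamma^{k+1}$ times the probability of winning, and $\gamma^{k+1}\ge\exp(-1)$.

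The initial and absorbing states are visible, and only $h$ is visible in layer $h$. The policy $\pi_y$ plays $(y_j,z_{e_j(y)})$ in an initial state with $j\ge1$, plays $(y_h,1)$ in layer $h$, and plays $(0,1)$ elsewhere. Let $\Pi=\{\pi_y:y\in\{0,1\}^k\}$. There are $2^{O(kL)}$ visible parts, so $\log N_\Pi(0)=O(kL)$. The family consists of the masked versions of these MDPs.

\emph{The core distributions.} Run $\pi_y$ in the MDP for $y$, and condition on tails and on some $j\ge1$. Write $e=e_j(y)$. By symmetry, $cz=z_ez$ has density $1+Z_e$ with respect to the law of $Z$. So $\sigma$ has density $\E[1+Z_e|\sigma]=1+\delta\sigma_e$ with respect to the uniform law. The node $e$ is among those whose signs are replaced, and hence $W\sim Q_{e_j(y)}$. The same holds for $j=0$ by definition.

Given tails, the table therefore has the law $\mathcal T$ of Lemma~\ref{lem:cut}. By translation invariance, its restriction to the prefix $y_{1:h-1}$ has a law $\mathcal T_h$ that does not depend on $y$. Given heads, the state in layer $h$ is the all-ones function or one of the functions $\II{v_j=b}$ with $j\ge h$.

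As core distributions, we take $\nu_0$, the two absorbing states, and for each $h$ the law $\mathcal T_h$ and the point masses on these $1+2(k-h+1)$ functions. There are $k^2+3k+3$ of them, and none depends on $y$. The occupancy of $\pi_y$ is a convex combination of them, so $\coreeps(\pi_y)=0$.

\emph{A good policy finds $y$.} Run the planner, and then run $\piout$ for one test episode until absorption. We analyze the blind interaction, in which the arm $v$ chosen in the test episode is independent of the coin and the table, given $y$, $(j,z)$ and the first action. There are three cases.
\begin{itemize}
\item If $j\ge1$ and $v_j\ne b$, heads loses, so the probability of winning is at most $1/2$.
\item If $j\ge1$ and $v_j=b$, heads wins. On tails no sign along $v$ was replaced. The probability of winning is $3/4$.
\item If $j=0$, the probability of winning is $3/4+(\Delta/2)\II{v=y}$.
\end{itemize}
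Let $\widehat v$ be the arm chosen in a test episode with $j=0$, and let $\PP_y$ denote probability in the MDP for $y$. The policy $\pi_y$ attains the best value for every $j$. The expected loss against it is therefore at least
\begin{equation}\label{eq:loss}
\gamma^{k+1}\frac{\Delta}{2(k+1)}\,\PP_y[\widehat v\ne y].
\end{equation}

\emph{Finding $y$ is hard.} We follow the bandit argument of \citet{ACFS02}. Let $\PP_0$ refer to the MDP in which $Q_y$ is replaced by $Q$, with the same core distributions. It does not depend on $y$. Let $n_y$ count the planner's queries in layer $k$ that complete the arm $y$ along a path from an initial state. Then $\sum_yn_y\le n$, where $n$ is the query budget.

In the blind interaction, we may postpone drawing the coordinate $W_y$ of a table with $j=0$ until its entry $y$ is first read. These are the only draws whose conditional laws differ under $\PP_0$ and $\PP_y$. Each contributes a relative entropy of $-\frac12\log(1-\delta^2)\le\delta^2$. By the chain rule and data processing, the relative entropy between the two laws of $\widehat v$ is at most $\delta^2\E_0[n_y]$. Pinsker's and Jensen's inequalities give
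\[
2^{-k}\sum_y\PP_y[\widehat v=y]\le2^{-k}+\sqrt{\frac{\delta^2n}{2^{k+1}}}\le\frac12
\qquad\text{for }n\le\frac{2^k}{8\delta^2}.
\]
Since $k+1\le3k/2$, the average of \eqref{eq:loss} over $y$ is at least $\delta/(66k^{3/2})>\eps$. By Lemma~\ref{lem:mask}, the average loss over $y$ and $\iota$ still exceeds $\eps$ when $M$ is large enough. Some instance thus has loss above $\eps$. Finally, $2^k/\delta^2=L/\bigl((2\ell+1)^2\delta^4\bigr)=\Omega\bigl(L/(k^8\eps^4)\bigr)$.\qed

\section{Discussion}

\paragraph{The role of the core set.}
The term $H\coreeps(\pi)$ cannot be reduced by more than a logarithm of the query budget. Suppose that with probability $p$ the process starts at the root of a binary tree of depth $k$, with $2\le k\le H/2$, and otherwise starts in a worthless absorbing state. One unknown leaf is a rewarding absorbing state, and the others are the worthless one. With the two absorbing states as the core set, the best open-loop policy has core error at most $pk/H$. A planner with $2^{k-2}$ queries finds a random leaf with probability at most $1/2$, and so loses at least $p\gamma^k/2\ge p/4$.

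\paragraph{The tightness of the bounds.}
Theorems~\ref{thm:main} and~\ref{thm:lower} determine the joint dependence on $\eps$ and $\log N$ among bounds that are polynomial in the other parameters. They do not determine the exponents of $m$, $C$, $A$, $H$ or $\log|\Pi|$. A polynomial dependence on $A$ is necessary, since an $A$-armed bandit is an instance with $m=1$ and $|\Pi|=N=A$. \citet{NO23} expected their own $\eps^{-4}$ rate to be improvable. Our lower bound does not contradict this, because its instances come with no value features.

\paragraph{Realizability assumptions.}
Realizability and Bellman closedness of value functions are not needed to find a compact policy with polynomially many queries. They remain useful in other ways. Under them, the method of \citet{NO23} runs in polynomial time, has query complexity logarithmic in $A$, and simulates only the core pairs. Our method has none of these three properties.

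\paragraph{Open directions.}
Proposition~\ref{prop:np} leaves room for an algorithm that is efficient given a natural optimization oracle for $\Pi$. Critics that take a policy as input have been used in practice \citep{HSPB20}. Our analysis suggests training them to be multiaccurate against action probabilities, which is a much weaker goal than predicting values.

\appendix
\section{Missing proofs for Section~\ref{sec:core}}\label{app:core}
\paragraph{Proof of Proposition~\ref{prop:random}.}
Let $w=\mu^\pi/\varrho\le\kappa$. Give $P(\cdot|z_j)$ the coefficient $\gamma w(z_j)/n$, and give each copy of $\nu_0$ the coefficient $(1-\gamma)/n$. Since $m=2n$ and $\kappa\ge1$, we have $m\norm{\lambda}_2^2\le2(\gamma^2\kappa^2+(1-\gamma)^2)\le2\kappa^2$. By the flow equation,
\[
\nu_\lambda-\nu^\pi=\gamma\Bigl(\frac1n\sum_{j=1}^nw(z_j)P(\cdot|z_j)-P^\top\mu^\pi\Bigr).
\]
The coordinate $x'$ of the bracket has mean zero and variance at most $\frac\kappa n\sum_z\mu^\pi(z)P(x'|z)^2$. Summing the standard deviations over $x'$ proves the first claim.

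For any distribution $q$, Cauchy--Schwarz gives $I(\pi)\le\sum_{z,x'}\mu^\pi(z)P(x'|z)^2/q(x')$, with the convention $0/0=0$. This is at most $c$ under the domination condition. For $q=P^\top\mu^\pi$, it is the squared Frobenius norm of the matrix $G(z,x')=\sqrt{\mu^\pi(z)}P(x'|z)/\sqrt{q(x')}$. Jensen's inequality gives $\iprod{\mu^\pi}{(Pf)^2}\le\iprod{q}{f^2}$ for every $f$, so $G$ has operator norm at most one. Its squared Frobenius norm is thus at most $\rank(G)\le\rank(P)$.\qed

\section{Missing proofs for Sections~\ref{sec:main} and~\ref{sec:analysis}}\label{app:analysis}
\subsection{The proof of Lemma~\ref{lem:mw}}
For all real $s$, we have $\log(1+s+s^2/2)\ge s-s^2/2$. Indeed, the difference vanishes at zero, and its derivative $s(1+s/2+s^2/2)/(1+s+s^2/2)$ has the sign of $s$.

Let $s_t=\tau g_t$ and $\Psi_t=\sum_j\prod_{t'\le t}\bigl(1+s_{t'}(j)+s_{t'}(j)^2/2\bigr)$. Then $\Psi_0\le M$ and $\Psi_t/\Psi_{t-1}=1+\iprod{p_t}{s_t+s_t^2/2}$. For each $j$, it follows that
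\[
\sum_{t=1}^n\bigl(s_t(j)-s_t(j)^2/2\bigr)\le\log\Psi_n\le\log M+\sum_{t=1}^n\iprod{p_t}{s_t+s_t^2/2}.
\]
Since $p_t$ is determined by the earlier rounds, both $s_t(j)^2$ and $\iprod{p_t}{s_t^2}$ have expectation at most $\tau^2\sigma^2$. Taking expectations and dividing by $\tau n$ gives the claim.\qed

\subsection{The proof of Lemma~\ref{lem:mask}}
Policies in $\Pi$ ignore the labels, so their columns and returns are unchanged. Their occupancies and the core distributions all undergo the same linear map, which spreads the mass of $s$ evenly over its $M$ names and preserves the $\ell_1$ norm. So the core errors are unchanged.

Reveal $\iota$ only where it is needed. As long as no value of $n$ repeats, each state receives a uniformly random unused label, as in the blind interaction. A repetition occurs among $q$ draws with probability at most $q^2/M$.\qed

\subsection{Softmax policies}\label{app:softmax}
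We use two stability bounds. The softmax map is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Also, if $\norm{\pi(\cdot|x)-\pi'(\cdot|x)}_1\le\xi$ for all $x$, then
\begin{equation}\label{eq:stable}
\|\nu^\pi-\nu^{\pi'}\|_1\le\|\mu^\pi-\mu^{\pi'}\|_1\le H\xi .
\end{equation}
This follows from $\|\mu^\pi-\mu^{\pi'}\|_1\le\xi+\|\nu^\pi-\nu^{\pi'}\|_1\le\xi+\gamma\|\mu^\pi-\mu^{\pi'}\|_1$.

\paragraph{Proof of Corollary~\ref{cor:softmax}.}
Let $\Pi$ consist of the policies whose parameters lie in an $\eps/(4RH^2)$-net of the ball of radius $D$. Then $\log|\Pi|\le d\log(1+8RDH^2/\eps)$. By \eqref{eq:stable}, moving $\theta$ to the net changes each of $J(\pi_\theta)$ and $H\coreeps(\pi_\theta)$ by at most $\eps/2$.

Next, round the $A$ feature vectors of a state to a $\zeta/(2D)$-net of the ball of radius $R$. This changes every action probability by at most $\zeta$, so $N_\Pi(\zeta)\le A(1+4RD/\zeta)^{dA}$. The corollary now follows from Theorem~\ref{thm:main}.\qed

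\paragraph{The lower bound for softmax policies.}
Take $L=1$, so that Lemma~\ref{lem:code} uses two blocks. On each block, $z$ is the sign of an affine function of the address, with absolute value at least $1/2$. Let $f_z(e)$ be its value at the node $e$. In an initial state with $j\ge1$, the action of $\pi_y$ maximizes the score
\[
(-1)^{b+y_j}+c\,f_z(e_j(y)).
\]
In layer $h$ it maximizes $(-1)^{b+y_h}+c$, and elsewhere it maximizes $(-1)^b+c$. The margin is always at least one.

These scores are linear in a vector $\theta(y)$ of dimension $O(k^2)$. This vector lists a constant, the signs $(-1)^{y_j}$, and for each $j$ the block indicator of $e_j(y)$ tensored with $(\text{address},1)$. The features and $\theta(y)$ have norms polynomial in $k$.

Since $\eps\ge2^{-O(k)}$, scaling $\theta(y)$ by a large enough multiple of $k$ brings the softmax policy within $\eps/(4H^2)$ of $\pi_y$ in every state. By \eqref{eq:stable}, a planner meeting the guarantee of Corollary~\ref{cor:softmax} at accuracy $\eps/4$ then loses at most $\eps$ against $\pi_y$. By Theorem~\ref{thm:lower}, its query budget must be $\Omega(\eps^{-4}/\log^8(1/\eps))$.

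\subsection{The proof of Proposition~\ref{prop:np}}
We use the hidden-clause reduction of \citet{PT87}. \citet{Hastad01} proved that, for formulas with exactly three literals per clause, it is NP-hard to distinguish satisfiable ones from those in which no assignment satisfies more than $90\%$ of the clauses.

Given such a formula on $n$ variables, let a state consist of a layer $h\in[n]$, a clause, and a flag that records whether the clause is already satisfied. Only $h$ is visible. The initial clause is uniformly random, and the action in layer $h$ sets variable $h$. After layer $n$, the process enters a visible absorbing state whose reward is the flag. Let $\gamma=1-1/(n+1)$, so that $\gamma^n\ge\exp(-1)$.

Let $\Pi$ be the set of $2^n$ assignments, and take the point masses on all these states as the core distributions. All core errors are then zero. If the formula is satisfiable, some member of $\Pi$ attains the largest possible return $\gamma^n$.

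Mask the instance with $M=2^n$. It can be simulated in polynomial time by drawing $\iota$ on demand. Run the planner, run its policy for one episode, and record the assignment played. In the blind interaction, this assignment is independent of that episode's clause. So the expected fraction of clauses it satisfies equals the probability of winning.

If the formula is satisfiable and the expected suboptimality is at most $1/50$, Lemma~\ref{lem:mask} shows that this expected fraction is at least $1-\exp(1)/50-o(1)>0.94$. By Markov's inequality, the assignment satisfies more than $90\%$ of the clauses with probability at least $0.4$. This can be checked directly, which gives $\mathrm{NP}=\mathrm{RP}$.\qed

\end{document}
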